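# The Critical Hölder Exponent of Feedback Laws in a Partially Observed Linear Differential Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the partially observed game of Yu and Yue, a function of the filter is a feedback law only if the closed loop is uniquely solvable against every adapted, square-integrable control of the opponent. We determine the Hölder regularity that guarantees this. For constant coefficients, under a rank condition on the filter gain and a spanning condition, all $\alpha$-Hölder maps are implicit feedback laws if and only if $\alpha\ge\alpha_*$. The exponent $\alpha_*$ equals $0$, $1/2$, $3/5$ or $1$, and we say which. For explicit laws it equals $1$. The main tool extends the Zvonkin–Veretennikov theorem to drifts that depend on an adapted, absolutely continuous parameter, with the optimal Hölder exponent $1/2$ in that parameter. All four exponents occur in variants of a duopoly model.

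## 1 Introduction

A rule of play in a differential game is usable only if it determines a trajectory whatever the other player does. The explicit and implicit feedback laws that go back to Yu [2] are built on this requirement. Yu and Yue [1] carried them over to the state and observation equations
$$dx=(Ax+B_1u_1+B_2u_2)\,dt+C\,dW+\bar C\,d\bar W,\qquad dy=Hx\,dt+K\,dW. \tag{1}$$
Their definition admits Borel functions of the filtering estimate, and they verify it for the affine maps that form their saddle point. Whether a threshold rule or a Hölder rule qualifies is not addressed. We ask how much regularity makes a map a feedback law.

Three lines of work bear on this question. The first concerns nondegenerate noise. By Zvonkin [3] and Veretennikov [4], a bounded Borel drift gives a unique strong solution, and Hess-Childs and Rowan [5] showed that this is sharp on the Hölder scale. Girsanov's theorem then absorbs any opponent. Under partial observation, however, the relevant noise is the innovation multiplied by the filter gain $D(t)$. This gain may be singular, or may vanish at some instants, even when the state noise is nondegenerate.

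The second line concerns degenerate noise. Veretennikov [6] requires two derivatives in the noiseless variables. Hölder continuity suffices when the dynamics carry the noise into those variables; see [7, 8] and the recent kinetic result [9]. In a game this mechanism can be disabled, because the opponent may steer the noiseless variables.

The third line concerns random drifts. The results [10, 11] assume Malliavin differentiability, and [12] assumes a one-sided gradient bound in dimension one. Neither is available for a Hölder map facing an arbitrary adapted control.

Our contributions are the following.

- We prove strong well-posedness of $dV=f(t,V,Z)\,dt+dW$ when $Z$ is any adapted, absolutely continuous process and $f$ is bounded, Borel, and $1/2$-Hölder in $Z$ (Theorem 5.2). The exponent cannot be lowered. Unlike the degenerate variable in [9], $Z$ is exogenous and need carry no noise.

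- Under Assumptions (H1)–(H3) below we find the exact exponent for feedback laws, endpoint included (Theorem 5.6). For implicit laws it is $1$ if the innovation fails to cover the player's reachable space. Otherwise it is $3/5$ if the gain vanishes before the terminal time, and $0$ or $1/2$ in the remaining cases, according as the gain has full row rank or not.

- In particular the exponent is $3/5$ in the standard filtering model with known initial state, $C=0$, $\bar C\bar C^\top>0$ and $H$ injective. This value depends on the $L^2$ constraint on the opponent (Remark 5.8).

Section 2 fixes notation and Section 3 states the problem. Section 4 reduces it to an equation for the filter. Section 5 contains the main results, Section 6 treats the duopoly, and Section 7 concludes.

## 2 Spaces

The Brownian motions $W$ and $\bar W$ are independent and generate the filtration $\mathbb F$ on $[0,T]$. All filtrations are augmented. For a filtration $\mathbb G$, $L^2_{\mathbb G}$ is the space of $\mathbb G$-progressive processes with $\mathbb E\int_0^T|u|^2dt<\infty$. The letter $c$ denotes positive constants that may change from line to line.

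For $\alpha\in[0,1]$, let $\mathscr C^\alpha$ be the class of Borel maps $\psi(t,x)$ such that $\psi(\cdot,0)\in L^2(0,T)$ and
$$\sup_t|\psi(t,x)-\psi(t,x')|\le c\,(|x-x'|^\alpha+|x-x'|).$$
For maps $\varphi(t,x,u_1)$ the condition is imposed in $(x,u_1)$. These classes shrink as $\alpha$ grows. The class $\mathscr C^0$ contains all bounded Borel maps, and $\mathscr C^1$ contains the saddle-point laws of [1].

For a function $g(t,v,z)$, $\|g\|$ is the supremum norm. The seminorms $[g]_v$ and $[g]_z$ are the $\alpha$-Hölder seminorms in one variable, uniformly in the others. We write $\phi_j$ for a smooth, compactly supported mollifier of width $2^{-j}$, and $*_v$, $*_z$ for partial convolutions.

## 3 Problem formulation

In (1), $x\in\mathbb R^n$, $y,W\in\mathbb R^d$, $x(0)=0$ and $y(0)=0$. The deterministic initial state and inhomogeneous terms of [1] are removed by a deterministic translation, which changes neither the filtrations nor the classes $\mathscr C^\alpha$.

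**Assumption (H1).** The matrices in (1) are constant, $K$ is invertible, $B_1\ne0$ and $B_2\ne0$.

Put $B=(B_1,B_2)$. Let $\mathbb F^u$ be the filtration of the observation $y^u$ under the control $u=(u_1,u_2)$, and let $\mathbb F^0$ correspond to $u=0$. By symmetry we consider only Player 2.

**Definition 3.1** ([1]). A Borel map $\psi(t,x)$ is an *implicit feedback law* if:

(a) for every $u_1\in L^2_{\mathbb F^0}$, the state equation with $u_2(t)=\psi(t,\mathbb E[x(t)\mid\mathcal F^0_t])$ has exactly one continuous $\mathbb F$-adapted solution with $\mathbb E\sup_t|x(t)|^2<\infty$;

(b) for at least one such $u_1$, the resulting pair $u$ belongs to $L^2_{\mathbb F^0}$ and is $\mathbb F^u$-progressive.

An *explicit feedback law* $\varphi$ is defined in the same way, with $u_2(t)=\varphi(t,\mathbb E[x(t)\mid\mathcal F^0_t],u_1(t))$.

**Problem (FL).** Find all $\alpha$ for which every map in $\mathscr C^\alpha$ is an implicit, respectively explicit, feedback law.

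The payoff of the game plays no role in this problem.

## 4 Filtering and reduction

Put $\hat H=K^{-1}H$ and define $\Sigma$ and the gain $D$ by
$$D=C+\Sigma\hat H^\top,\qquad \dot\Sigma=A\Sigma+\Sigma A^\top+CC^\top+\bar C\bar C^\top-DD^\top,\qquad\Sigma(0)=0 .$$
We use the following form of the Kalman–Bucy theorem [1, Section 4]. There is a Brownian motion $\widehat W$ generating $\mathbb F^0$ such that, for each $u\in L^2_{\mathbb F^0}$, the estimate $X(t)=\mathbb E[x(t)\mid\mathcal F^0_t]$ satisfies
$$dX=(AX+Bu)\,dt+D\,d\widehat W,\qquad dy^u=HX\,dt+K\,d\widehat W. \tag{2}$$
Moreover, the error $\tilde x=x-X$ does not depend on $u$.

Maps in $\mathscr C^0$ grow linearly, so the controls they induce are square integrable. Hence $x=X+\tilde x$ is a bijection between the solutions in Definition 3.1(a) and the continuous $\mathbb F^0$-adapted solutions of
$$dX=\big(AX+B_1u_1+B_2\psi(t,X)\big)dt+D\,d\widehat W,\qquad X(0)=0. \tag{3}$$
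The same holds for explicit maps. We write $\bar X$ for the solution of (3) with $\psi=0$.

The functions $\Sigma$ and $D$ are real analytic. Differentiating the Riccati equation gives the familiar identity
$$\ddot\Sigma=(A-D\hat H)\dot\Sigma+\dot\Sigma(A-D\hat H)^\top,\qquad \dot\Sigma(0)=\bar C\bar C^\top.$$
Thus $\dot\Sigma$ is positive semidefinite and has constant rank.

**Assumption (H2).** $D=\pi D_0$, where $\pi$ is a nonzero scalar polynomial and $D_0$ is analytic with constant rank on $[0,T]$.

This holds if $D$ has constant rank. It holds if $n=1$ or $d=1$, by dividing out common zeros. It also holds with $\pi(t)=t$ if $C=0$ and $\bar C\bar C^\top>0$, since $\Sigma(t)/t$ is then positive definite. Define
$$\mathcal N(t)=\operatorname{ran}D_0(t),\qquad\mathcal N=\bigcap_{t\in[0,T]}\mathcal N(t),\qquad\mathcal R=\operatorname{ran}(B_2,AB_2,\dots,A^{n-1}B_2).$$

**Assumption (H3).** $\mathcal N+\operatorname{ran}B=\mathbb R^n$.

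This holds if either $B$ or $D_0$ has full row rank. From now on (H1)–(H3) are in force.

**Lemma 4.1.** *If $\mathcal N\neq\{0\}$, every zero of $\pi$ in $[0,T)$ is simple.*

*Proof.* Let $t_0<T$ be a zero of order $m\ge2$. The pseudoinverse $\dot\Sigma^+$ is bounded, so
$$\hat H\dot D=\hat H\dot\Sigma\hat H^\top=\dot D^\top\dot\Sigma^+\dot D=O(|t-t_0|^{2m-2}).$$
Hence $\hat HD=O(|t-t_0|^{2m-1})$, and therefore $\mathcal N(t_0)\subset\ker H$.

For $t>t_0$ we have $D(t)=(\Sigma(t)-\Sigma(t_0))\hat H^\top$, and the first factor is positive semidefinite. So $\hat HD(t)\xi=0$ implies $D(t)\xi=0$. Thus $\mathcal N(t)\cap\ker H=\{0\}$ for $t$ slightly above $t_0$, and $\mathcal N=\{0\}$. $\square$

Fix a smooth orthogonal matrix $(O_1(t),O_2(t))$ such that the columns of $O_1(t)$ span $\mathcal N(t)$. If $\operatorname{ran}B_2\subset\mathcal N$, then $O_2^\top B_1$ is surjective by (H3). In that case there is a continuous matrix $\Phi(t)$ with
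$$\dot O_2^\top+O_2^\top(A+B_1\Phi)=0. \tag{4}$$
The feedback $u_1=\Phi X$ then keeps $X(t)$ in $\mathcal N(t)$, whatever $u_2$ is.

## 5 Well-posedness and critical exponents

### 5.1 An equation with an adapted parameter

In this subsection $\widehat W$ is a Brownian motion in an arbitrary filtration $(\mathcal F_t)$. On an interval $[0,L]$ consider
$$V(t)=V(0)+\int_0^tf(s,V,Z)\,ds+S(t),\qquad S(t)=\int_0^tw\,ds+\int_0^t\sigma\,d\widehat W. \tag{5}$$
Here $V\in\mathbb R^r$, and $Z\in\mathbb R^{r'}$ is adapted and absolutely continuous. The process $w$ is progressive with $\int_0^L|w|^2dt<\infty$ a.s. The matrix $\sigma$ is deterministic and continuous, and $f$ is Borel with $|f|\le c(1+|v|+|z|)$. In the next two conditions, Hölder continuity is required on bounded sets, uniformly in the other variables.

**Condition (A).** $\sigma\sigma^\top$ is positive definite on $[0,L]$, and $f$ is $1/2$-Hölder in $z$.

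**Condition (B).** $c^{-1}t^2I\le\sigma\sigma^\top\le ct^2I$. For some $p\in[2,\infty)$, $\int_0^L(|w|^p+|\dot Z|^p)\,dt<\infty$ a.s., and $f$ is Hölder in $(v,z)$ with exponent $(p+1)/(2p+1)$.

Let $\mathcal L=\partial_t+\frac12\operatorname{tr}(\sigma\sigma^\top\nabla_v^2)$. We use three classical facts, the first two for positive definite $\sigma\sigma^\top$.

- **(F1)** [13, Chapter 2]. If $dV=\beta\,dt+\sigma\,d\widehat W$ with $\beta$ bounded, then $\mathbb E\int_0^L|h(t,V)|\,dt\le c\|h\|_{L^\kappa}$ for $\kappa\ge r+1$. The constant depends on $\beta$ only through its bound.
- **(F2)** [14]. The Duhamel solution of $\mathcal LU=h$, $U(L)=0$, satisfies $\|\nabla_v^2U\|_{L^\kappa}\le c\|h\|_{L^\kappa}$ for $1<\kappa<\infty$.
- **(F3)** (see [15]). A continuous $h\in W^{1,1}_{\rm loc}$ satisfies $|h(v)-h(v')|\le c|v-v'|\big(\mathcal M|\nabla h|(v)+\mathcal M|\nabla h|(v')\big)$. The maximal operator $\mathcal M$ is bounded on $L^\kappa$ for $\kappa>1$.

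Fix a finite $\kappa>2(r+r'+1)$. If $h(t,v,z)$ is bounded, compactly supported and uniformly Hölder in $z$, a finite net in $z$ shows that $\sup_z|h*_v\phi_k-h|\to0$ in $L^\kappa$. By (F1),
$$\mathbb E\int_0^L|h*_v\phi_k-h|(t,V,Z)\,dt\to0, \tag{6}$$
uniformly over processes $V$ whose drifts have a common bound.

We follow Zvonkin's idea of removing the drift by a corrector. His corrector would be only Hölder in $z$, so Itô's formula would not apply to it along $Z$. We therefore treat the $z$-frequency $2^j$ separately, with a resolvent of rate $2^j$.

**Lemma 5.1.** *Let $\alpha\in[1/2,1)$ and $\Lambda^{-1}I\le\sigma\sigma^\top\le\Lambda I$. Put either* (i) $\rho=\|f\|+[f]_z$ *or* (ii) $\rho=[f]_v+[f]_z$. *There are constants $c_0,c$, depending only on $\alpha$, $\Lambda$ and the dimensions, with the following property. If $\|f\|+\rho\le c_0$, then for each $N$ there are bounded functions $U,F,G$ such that*
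$$\mathcal LU+(I+\nabla_vU)f=F+G,\qquad\|\nabla_vU\|\le c\rho\le\tfrac12,\qquad\|G\|\le c2^{-\alpha N},$$
$$\|\nabla_vF\|+\|\nabla_v\nabla_zU\|\le c\rho\,s_N,\qquad s_N:=\sum_{j=0}^N2^{j(1/2-\alpha)}.$$
*In case* (ii), $\|\nabla_v^2U\|\le c\rho$. *In case* (i), *if $f$ has compact support, $\sup_z|\nabla_v^2U|$ is bounded in $L^\kappa(dt\,dv)$ uniformly in $N$.*

*Proof.* For a function $g$, put $g_0=g*_z\phi_0$ and $g_j=g*_z(\phi_j-\phi_{j-1})$. Then
$$\|g_j\|\le c2^{-j\alpha}[g]_z\quad(j\ge1),\qquad\|\nabla_zg_j\|\le c2^{j(1-\alpha)}[g]_z\quad(j\ge0). \tag{7}$$
Let $P_{t,s}$ be Gaussian convolution in $v$ with covariance $\int_t^s\sigma\sigma^\top$, and set
$$R_jh(t)=\int_t^Le^{-2^j(s-t)}P_{t,s}h(s)\,ds.$$
Then $\mathcal LR_jh=2^jR_jh-h$. Differentiating the Gaussian kernel gives, with constants independent of $L$,
$$\|\nabla_vR_jh\|\le c2^{-j/2}\|h\|,\qquad\|\nabla_vR_0h\|\le c[h]_v,\qquad\|\nabla_v^2R_jh\|\le c2^{-j\alpha/2}[h]_v. \tag{8}$$
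Since $R_j$ commutes with translations, the first bound also holds with $[\cdot]_v$ or $[\cdot]_z$ on both sides. Hence $\mathcal Tg=\sum_{j\le N}\nabla_vR_jg_j$ is bounded for each of $\|\cdot\|$, $[\cdot]_v$ and $[\cdot]_z$, uniformly in $N$.

For small $c_0$, a Neumann series solves $g=f+(\mathcal Tg)f$ with $\|g\|\le2\|f\|$. Each seminorm occurring in $\rho$ satisfies
$$[g]\le[f]+c[g]\,\|f\|+c\|g\|\,[f],$$
so $[g]\le c[f]$. Define
$$U=\sum_{j\le N}R_jg_j,\qquad F=\sum_{j\le N}2^jR_jg_j,\qquad G=g-g*_z\phi_N .$$
Then $\mathcal LU=F-g*_z\phi_N$ and $(I+\nabla_vU)f=g$, which gives the equation. All the supremum bounds follow from (7) and (8). In case (ii), the term $\nabla_vR_0g_0$ is estimated by the second inequality in (8).

If $f$ has compact support, all $g_j$ are supported in one compact set. Since $\|2^jR_jh\|_{L^\kappa}\le\|h\|_{L^\kappa}$, (F2) bounds $\nabla_v^2R_j$ on $L^\kappa$ uniformly in $j$. Sobolev embedding in $z$ at scale $2^{-j}$ gives
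$$\big\|\sup_z|\nabla_v^2R_jg_j|\big\|_{L^\kappa}\le c2^{jr'/\kappa}\big(\|g_j\|_{L^\kappa}+2^{-j}\|\nabla_zg_j\|_{L^\kappa}\big)\le c2^{j(r'/\kappa-\alpha)},$$
where $c$ may now depend on $L$ and the support. The right-hand side is summable. $\square$

**Theorem 5.2.** *Under Condition* (A) *or* (B), *equation* (5) *has a unique continuous adapted solution. It is adapted to the filtration generated by $V(0)$, $S$ and $Z$.*

*Proof.* The estimates below can be stopped at any stopping time, and linear growth excludes explosion. By localization, assume that $f$ has compact support and that $\int_0^L|w|^2dt$ is bounded.

Call a sequence $V^k$ *approximate* if it solves (5) with an extra drift $\epsilon^k$, where the $\epsilon^k$ are progressive and uniformly bounded and $\int_0^L|\epsilon^k|\,dt\to0$ in probability. Steps (i)–(iii) show that the difference $\Delta^k$ of two approximate sequences tends to zero uniformly in probability. The paths of $\Delta^k$ have a common Lipschitz constant, so convergence at each fixed time suffices.

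(i) *A basic inequality.* Suppose that $w=0$ and that Lemma 5.1 applies. For a process $V$ with extra drift $\epsilon$,
$$d\big(V+U(t,V,Z)\big)=\big[F+G+\nabla_zU\,\dot Z+(I+\nabla_vU)\epsilon\big]dt+(I+\nabla_vU)\sigma\,d\widehat W .$$
To justify this, apply Itô's formula to $U*_v\phi_k$ and let $k\to\infty$. The functions $U,\nabla_vU,\nabla_zU,F$ are uniformly continuous in $v$. The remaining term $g*_z\phi_N$ is handled by (6) in case (i) of the lemma, and by uniform continuity in case (ii).

For two such processes put $\Delta=V'-V$ and $Y=\Delta+U(t,V',Z)-U(t,V,Z)$. Then $|Y-\Delta|\le c\rho|\Delta|\le|\Delta|/2$. The drift of $Y$ is bounded by
$$c\rho s_N(1+|\dot Z|)|Y|+c(2^{-\alpha N}+|\epsilon|+|\epsilon'|),$$
and its diffusion coefficient by $cm|Y|$. In case (ii), $m=\rho$. In case (i), we use (F3) as in [15] and take $m=M(t,V)+M(t,V')$ with $M=\mathcal M(\sup_z|\nabla_v^2U|)$. By (F1) applied to $M^2$, $\mathbb E\int_0^Lm^2dt$ is then bounded uniformly in $N$ and along approximate sequences.

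Apply Itô's formula to $(|Y|^2+\delta^2)^{1/2}$ and let $\delta\to0$. For stopping times $\tau\le\tau'$ we obtain
$$\mathbb E\big[e^{-\Theta}|Y(\tau')|\,\big|\,\mathcal F_\tau\big]\le|Y(\tau)|+c\,\mathbb E\Big[\int_\tau^{\tau'}(2^{-\alpha N}+|\epsilon|+|\epsilon'|)\,dt\,\Big|\,\mathcal F_\tau\Big], \tag{9}$$
where $\Theta=c\int_\tau^{\tau'}\big(\rho s_N(1+|\dot Z|)+m^2\big)dt$.

(ii) *Stability under* (A). Here we also allow bounded initial differences $\Delta^k(0)\to0$ in probability. An equivalent change of measure removes $w$. Replacing $(V(t),Z(t))$ by $(V(\delta^2t)/\delta,\,Z(\delta^2t))$ multiplies $\|f\|+[f]_z$ by $\delta$ and preserves $\Lambda$. So we may apply Lemma 5.1(i) with $\alpha=1/2$ and $s_N=N+1$.

Let $\tau_i$ be the time at which $t+\int_0^t|\dot Z|\,ds$ reaches $i\vartheta$, capped at $L$. Choose $\vartheta$ so that $c\rho\vartheta\le\frac14\log2$, with the constant $c$ from $\Theta$. If $\Delta^k(t\wedge\tau_i)\to0$ in probability, then (9) gives
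$$\limsup_k\mathbb E\Big[e^{-c\int_0^Lm^2ds}\,|\Delta^k(t\wedge\tau_{i+1})|\Big]\le c\,2^{N/4}2^{-N/2}.$$
Splitting according to whether $\int_0^Lm^2ds$ exceeds a level $Q$, we get
$$\limsup_k\mathbb P\big(|\Delta^k(t\wedge\tau_{i+1})|>\varepsilon\big)\le c/Q+c\,\varepsilon^{-1}e^{cQ}2^{-N/4}.$$
Let $N\to\infty$ and then $Q\to\infty$. Induction on $i$ and $\mathbb P(\tau_i=L)\to1$ complete this step.

(iii) *Stability under* (B). By step (ii), it suffices to treat small times. Replace $V$ by $V-\int w$, $Z$ by $(Z,\int w)$, and $f$ by $f(t,v+z',z)$. This makes $w=0$ and leaves $\Delta^k$ unchanged.

Put $\alpha=(p+1)/(2p+1)$, so that $\alpha>1/2$ and $(2+1/p)(1-\alpha)=1$. Fix $\theta>0$, and on $[s,2s]$ set
$$\lambda=\theta s^{-1/p},\qquad\delta=s^2/\lambda.$$
Measure $V$ and $Z$ in units of $\delta$, and time in units of $\delta/\lambda$. The diffusion matrix becomes $\sigma\sigma^\top/s^2$, which is elliptic uniformly in $s$. The new drift has supremum at most $c/\lambda$ and Hölder seminorms $\rho\le c\delta^\alpha/\lambda$. Both tend to zero with $s$, so Lemma 5.1(ii) applies for small $s$, with $s_N\le c$.

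In the original units, the exponent in (9) over $[s,2s]$ satisfies
$$\Theta\le c\,\delta^{\alpha-1}\int_s^{2s}\Big(1+\frac{|\dot Z|}{\lambda}\Big)dt\le c\,\theta^{1-\alpha}+c\,\theta^{-\alpha}\|\dot Z\|_{L^p(s,2s)},$$
because $\delta^{\alpha-1}=\theta^{1-\alpha}/s$. Choose $\theta$ small. Young's inequality then gives $\Theta\le\frac14+c_\theta\int_s^{2s}|\dot Z|^pdt$. Define
$$\gamma(s)=\limsup_k\mathbb E\Big[\exp\Big(-c_\theta\int_0^s|\dot Z|^pdt\Big)|\Delta^k(s)|\Big].$$
Letting $k\to\infty$ and then $N\to\infty$ in (9) yields, for small $s$,
$$\gamma(2s)\le e^{1/4}\frac{1+c\rho}{1-c\rho}\,\gamma(s)\le\tfrac32\gamma(s).$$
Since $\gamma(s)\le cs$, we get $\gamma(s)\le(3/2)^i\gamma(2^{-i}s)\to0$ as $i\to\infty$.

(iv) *Conclusion.* Let $V^k$ solve (5) pathwise with the drift $f^k=f*_v\phi_k$, which is Lipschitz in $v$. It is adapted to $(V(0),S,Z)$. The sequence is approximate: under (A) by (6) after the change of measure, and under (B) because $f^k\to f$ uniformly. Applying stability to pairs of subsequences shows that $V^k$ converges uniformly in probability to a process $V$.

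The process $V-S$ has uniformly Lipschitz paths, so under (A) the estimate (6) applies to $V$ too. Comparing $f$ with a fixed $f^{k_0}$ lets us pass to the limit in the drift, and $V$ solves (5). Any other solution is a constant approximate sequence, so it equals $V$. $\square$

### 5.2 Loss of uniqueness

Put $\chi(s)=\min\{1,\max\{s,0\}\}$. The examples below are of Peano type. Comparing a Peano solution with the size of the noise is a standard device (see [8, Section 1.3]). Here that size is first reduced by one of the players.

**Proposition 5.3.** *Let $\alpha\in(0,1)$. Some explicit map in $\mathscr C^\alpha$ violates Definition 3.1(a). If $\mathcal R\not\subset\mathcal N$, so does some implicit map in $\mathscr C^\alpha$.*

*Proof.* We begin with a deterministic construction. Suppose that $\xi(t)$ is continuous and that $\langle\xi(\cdot),A^jB_2e\rangle\not\equiv0$ for some vector $e$ and some $j$, taken minimal. After a possible change of sign of $e$, there is an interval $I=[t_0,t_1]$ on which
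$$k(t,s):=\langle\xi(t),e^{A(t-s)}B_2e\rangle\ge c(t-s)^j\qquad(s\le t).$$
The operator $\zeta\mapsto\int_{t_0}^tk(t,s)\chi(\zeta(s))^\alpha ds$ is monotone and bounded. For small $\varepsilon$, the function $\varepsilon(t-t_0)^{(j+1)/(1-\alpha)}$ is a subsolution, so its iterates increase to a nonzero fixed point. Hence
$$\dot\Delta=A\Delta+\mathbf 1_I\,\chi(\langle\xi,\Delta\rangle)^\alpha B_2e,\qquad\Delta(0)=0, \tag{10}$$
has a nonzero solution.

*Explicit maps.* Take $\xi$ constant with $B_2^\top\xi\ne0$. Let $e_1$ be a unit vector, and let $u_1$ be the process generated by the linear feedback $u_1=\langle\xi,\bar X\rangle e_1$. Put
$$\varphi(t,x,u_1)=\mathbf 1_I(t)\,\chi\big(\langle\xi,x\rangle-\langle e_1,u_1\rangle\big)^\alpha e.$$
Against this process $u_1$, both $\bar X$ and $\bar X+\Delta$ solve the closed loop.

*Implicit maps with $\operatorname{ran}B_2\subset\mathcal N$.* Since $\mathcal R\not\subset\mathcal N$, some column $\xi$ of $O_2$ is eligible for (10). Take $u_1=\Phi\bar X$ with $\Phi$ from (4), so that $\langle\xi,\bar X\rangle\equiv0$. For $\psi=\mathbf 1_I\,\chi(\langle\xi,x\rangle)^\alpha e$, both $\bar X$ and $\bar X+\Delta$ solve (3).

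*Implicit maps with $\operatorname{ran}B_2\not\subset\mathcal N$.* On some interval $I=[t_0,t_1]$ there are a smooth $\xi(t)\perp\mathcal N(t)$ and a vector $e$ with $\langle\xi,B_2e\rangle=1$. Take $u_1=0$ and
$$\psi(t,x)=\mathbf 1_I(t)\big(|\langle\xi,x\rangle|^\alpha-\langle\dot\xi+A^\top\xi,x\rangle\big)e .$$
On $I$, the coordinate $z=\langle\xi,X\rangle$ obeys $\dot z=|z|^\alpha$. Each adapted solution of this scalar equation yields a solution of (3), since the rest of (3) is linear. The variable $z(t_0)$ is centred Gaussian, possibly zero, so it lies in $[-\varepsilon,0]$ with positive probability. For small $\varepsilon$, the minimal and maximal solutions differ on this event. $\square$

When $\mathcal R\subset\mathcal N$, the noise cannot be removed, and the opponent has to track it.

**Lemma 5.4.** *Let $M(t)=\int_0^ts^m\theta(s)^\top d\widehat W$ on $[0,t_1]$, where $t_1\le1$, $m\in\{0,1\}$, and $\theta$ is bounded and deterministic. Let $q>m+1/2$ and $\nu<2m-q$. There is an adapted process $\bar M$, of class $C^1$ on $(0,t_1]$, such that*
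$$M(t)-\bar M(t)=o(t^q)\ \text{ a.s. as }t\to0,\qquad|\dot{\bar M}(t)|\le\Gamma t^\nu,$$
*where the random variable $\Gamma$ has finite moments of all orders.*

*Proof.* Choose $\mu$ slightly above $2(q-m)$ and then $\gamma$ slightly below $1/2$, so that $m+\mu\gamma>q$ and $m+\mu\gamma-\mu\ge\nu$. Kolmogorov's criterion, with an integration by parts if $m=1$, gives
$$|M(t)-M(s)|\le\Gamma t^m(t-s)^\gamma\qquad(s\le t).$$
Put $\bar M(t)=t^{-\mu}\int_{t-t^\mu}^tM(s)\,ds$. Then $|M-\bar M|\le\Gamma t^{m+\mu\gamma}$, and
$$\dot{\bar M}(t)=t^{-\mu}\big(M(t)-M(t-t^\mu)\big)+\mu t^{-1}\big(M(t-t^\mu)-\bar M(t)\big).$$
Since $\mu>1$, this is at most $(1+\mu)\Gamma t^{m+\mu\gamma-\mu}$ in absolute value. $\square$

**Proposition 5.5.** *Some bounded implicit map in $\mathscr C^\alpha$ violates Definition 3.1(a) in each of the following cases:*

(i) *$D(t_0)=0$ for some $t_0<T$, and $\alpha<3/5$;*

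(ii) *$\mathcal R\subset\mathcal N\ne\mathbb R^n$, and $\alpha<1/2$.*

*In case* (ii), *given $\beta<1$, the map can also be taken $\beta$-Hölder along $\mathcal N(t)$, uniformly in $t$.*

*Proof.* Both cases use one construction, in which time is counted from some instant $t_0$. Choose $\eta_0$ with $B_1^\top\eta_0\neq0$ and $B_2^\top\eta_0\ne0$, and $e$ with $\langle\eta_0,B_2e\rangle=1$. Suppose that $q>1$, a continuous vector function $\ell$ on $(0,t_1]$, and $u_1\in L^2_{\mathbb F^0}$ satisfy
$$\ell(t)-\eta_0\perp\mathcal R,\qquad\langle\ell(t),\bar X(t)\rangle=o(t^q)\quad\text{a.s.} \tag{11}$$
Define
$$\psi(t,x)=4q\,t^{q-1}\,\chi\big(t^{-q}\langle\ell(t),x\rangle-1\big)\,e\qquad(0<t\le t_1), \tag{12}$$
and $\psi=0$ at other times. The function $\Delta(t)=4q\int_0^ts^{q-1}e^{A(t-s)}B_2e\,ds$ takes values in $\mathcal R$, so $\langle\ell,\Delta\rangle=4t^q(1+O(t))$.

Up to an a.s. positive stopping time, the factor $\chi$ in (12) equals $0$ along $\bar X$ and $1$ along $\bar X+\Delta$. Both processes therefore solve (3) up to that time. Afterwards $\psi$ is Lipschitz in $x$, so both extend pathwise to adapted solutions. It remains to arrange (11) and to check the regularity of (12).

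(i) We may assume $\alpha>1/2$. Take $\ell=\eta_0$ and $q=1/(1-\alpha)\in(2,5/2)$. The $\alpha$-Hölder constant of (12) is at most $ct^{q-1-q\alpha}=c$.

Choose $e_1$ with $\langle\eta_0,B_1e_1\rangle=1$. For $\upsilon\in L^2_{\mathbb F^0}$, the control $u_1=(\upsilon-\langle\eta_0,A\bar X\rangle)e_1$ gives
$$d\langle\eta_0,\bar X\rangle=\upsilon\,dt+\eta_0^\top D\,d\widehat W.$$
Before $t_0$, in the original time, take $\upsilon(t)=-\int_0^t(t_0-s)^{-1}\eta_0^\top D(s)\,d\widehat W$. The integrand is bounded, and the stochastic Fubini theorem gives $\langle\eta_0,\bar X(t_0)\rangle=0$.

After $t_0$, apply Lemma 5.4 to $M=\int\eta_0^\top D\,d\widehat W$ with $m=1$ and $-1/2<\nu<2-q$. Then $\upsilon=-\dot{\bar M}$ is square integrable and $\langle\eta_0,\bar X\rangle=M-\bar M$, which proves (11).

(ii) Take $t_0=0$. Since $O_2^\top B_1$ is surjective, on some $[0,t_1]$ there are a smooth $\xi(t)\perp\mathcal N(t)$ and a vector $e_1$ with $\langle\xi,B_1e_1\rangle=1$. Put
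$$\eta=\eta_0-\langle\eta_0,B_1e_1\rangle\xi,\qquad\ell=\eta-t^{-q-1}\xi.$$
Then $\langle\eta,B_1e_1\rangle=0$ and $\ell-\eta_0\perp\mathcal R$. Apply Lemma 5.4 to $M=\int\eta^\top D\,d\widehat W$ with $m=0$ and $\nu=-q-1$. Let $u_1=\upsilon e_1$ on $[0,t_1]$, where
$$\upsilon=-\langle\dot\xi+A^\top\xi,\bar X\rangle+(q+1)t^q\big(\langle\eta,\bar X\rangle-M+\bar M\big)+t^{q+1}\big(\langle\dot\eta+A^\top\eta,\bar X\rangle+\dot{\bar M}\big).$$
This is a linear feedback with bounded gain plus a square-integrable process. By Itô's formula,
$$\langle\xi,\bar X\rangle=t^{q+1}\big(\langle\eta,\bar X\rangle-M+\bar M\big).$$
Hence $\langle\ell,\bar X\rangle=M-\bar M$, which proves (11).

The $\alpha$-Hölder constant of (12) is at most $ct^{q-1-\alpha(2q+1)}$. Its $\beta$-Hölder constant along $\mathcal N(t)$ is at most $ct^{q-1-\beta q}$. Both are bounded once $q$ is large. $\square$

### 5.3 The critical exponent

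**Theorem 5.6.** *Let* (H1)–(H3) *hold and let $\alpha\in[0,1]$. Every implicit map in $\mathscr C^\alpha$ is a feedback law for Player 2 if and only if $\alpha\ge\alpha_*$, where*
$$\alpha_*=\begin{cases}1,&\mathcal R\not\subset\mathcal N,\\[2pt]3/5,&\mathcal R\subset\mathcal N\text{ and }D(t)=0\text{ for some }t\in[0,T),\\[2pt]1/2,&\mathcal R\subset\mathcal N\ne\mathbb R^n\text{ and }D(t)\neq0\text{ for all }t\in[0,T),\\[2pt]0,&\mathcal N=\mathbb R^n\text{ and }D(t)\neq0\text{ for all }t\in[0,T).\end{cases}$$
*Every explicit map in $\mathscr C^\alpha$ is a feedback law if and only if $\alpha=1$.*

*Proof.* Necessity is contained in Propositions 5.3 and 5.5. We prove sufficiency in three steps.

(i) *Lipschitz maps.* For $\alpha=1$, equation (3) and its explicit analogue have Lipschitz drifts, so (a) holds. For (b), take $u_1=0$ and substitute $d\widehat W=K^{-1}(dy^u-HX\,dt)$, as in [1]. This gives a Lipschitz equation driven by $y^u$, so $X$ is $\mathbb F^u$-adapted.

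(ii) *Property* (a) *when $\mathcal R\subset\mathcal N$.* For any solution of (3), $X-\bar X$ takes values in $\mathcal R$. Hence $Z:=O_2^\top X=O_2^\top\bar X$ does not depend on the solution. Since $O_2^\top D=0$, it is absolutely continuous with $\dot Z\in L^2_{\mathbb F^0}$. The process $V=O_1^\top X$ solves (5) with
$$f(t,v,z)=(\dot O_1^\top+O_1^\top A)x+O_1^\top B_2\big(\psi(t,x)-\psi(t,0)\big),\qquad x=O_1v+O_2z,$$
$$w=O_1^\top\big(B_1u_1+B_2\psi(t,0)\big),\qquad\sigma=\pi\,O_1^\top D_0 .$$

Conversely, let $V$ solve this equation. Put $X=O_1V+O_2Z$ and
$$X'(t)=\bar X(t)+\int_0^te^{A(t-s)}B_2\psi(s,X(s))\,ds.$$
Then $O_2^\top X'=Z$, and $O_1^\top X'-V$ solves a homogeneous linear ordinary differential equation starting from zero. So $X=X'$ solves (3).

The matrix $O_1^\top D_0$ has full row rank, and the zeros of $\pi$ in $[0,T)$ are simple by Lemma 4.1. Cut $[0,T]$ at these zeros into intervals $[t_i,t_{i+1}]$. On each $[t_i,t']$ with $t'<t_{i+1}$, Theorem 5.2 applies:

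- If $\pi(t_i)=0$, then $\alpha\ge3/5$, and Condition (B) holds with $p=2$.
- If $\pi(t_i)\ne0$, Condition (A) holds, because either $\alpha\ge1/2$ or the variable $z$ is absent.

By linear growth the solution extends continuously to $t_{i+1}$. This proves (a).

(iii) *Property* (b) *when $\mathcal R\subset\mathcal N$.* Use the feedback $u_1=\Phi X$ from (4). As in step (ii), the closed loop is equivalent to $X=O_1V$, where $V$ solves (5) without a parameter and with
$$\bar f(t,v)=f(t,v,0)+O_1^\top B_1\Phi O_1v,\qquad\bar w=O_1^\top B_2\psi(t,0).$$
Theorem 5.2 provides $V$, and hence a control $u_1\in L^2_{\mathbb F^0}$.

By (2), the same $V$ solves (5) with the drift $\bar f(t,v)-\sigma\hat HO_1v$ and the forcing
$$dS=(\bar w+\sigma\hat HX)\,dt+\sigma\,d\widehat W=\bar w\,dt+\sigma K^{-1}dy^u .$$
Since $\bar w$ is deterministic, $S$ is $\mathbb F^u$-adapted. The last assertion of Theorem 5.2, applied on successive intervals, shows that $V$ is $\mathbb F^u$-adapted. Thus $u=(\Phi X,\psi(\cdot,X))$ is $\mathbb F^u$-progressive. $\square$

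Steps (ii) and (iii) give more in the third case, because Condition (A) requires no continuity in $v$.

**Corollary 5.7.** *Let* (H1)–(H3) *hold with $\alpha_*=1/2$. Every bounded Borel map that is $1/2$-Hölder along $\mathcal N(t)^\perp$, uniformly in the other variables, is an implicit feedback law. This fails for each smaller exponent, even among maps that are Hölder along $\mathcal N(t)$ with a prescribed exponent below $1$.*

**Remark 5.8.** In the second case of Theorem 5.6, restrict the opponent to controls with $\mathbb E\int_0^T|u_1|^pdt<\infty$, where $2\le p<\infty$. For bounded maps, the exact exponent for property (a) becomes $(p+1)/(2p+1)$. Sufficiency follows from Condition (B). For necessity, the proof of Proposition 5.5(i) needs only $-1/p<\nu<2-q$, which can be met whenever $\alpha<(p+1)/(2p+1)$.

## 6 Application to a duopoly problem

In the duopoly of [1], the state consists of two cash balances, $A$ is a multiple of the identity, and the observations are logarithmic stock prices. Thus $\mathcal R=\operatorname{ran}B_2$. In each example below $B$ is invertible, so (H3) holds.

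*The data of [1].* Here $H=I$, $\bar C=(0.5,0.3)^\top$ and $B=C=K=\begin{pmatrix}1&0.5\\0.5&1\end{pmatrix}$. Since $DK^\top=KK^\top+\Sigma>0$, we have $\alpha_*=0$ for both firms. Every bounded threshold rule is an implicit feedback law.

*Only Firm 2 is quoted.* Take $d=1$, $B=I$, $K=1$, $H=(0,1)$, $C=(0,1)^\top$ and $\bar C=(1,0)^\top$. The state noise is a standard planar Brownian motion, but $D\equiv(0,1)^\top$. The exponent is $1/2$ for Firm 2 and $1$ for Firm 1. By Corollary 5.7, Firm 2 may use a bounded rule that jumps in its own estimated balance, provided it is $1/2$-Hölder in the rival's. Below that exponent the rival can make some rules indeterminate, although it has no direct influence on Firm 2's balance.

*Liability risk independent of market noise.* Keep the data of [1], but take $C=0$ and two liability noises with $\bar C\bar C^\top>0$. Then $D(0)=0$ and $\mathcal N=\mathbb R^2$, so $\alpha_*=3/5$ for both firms.

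*A single independent liability noise.* Keep the data of [1] and set $C=0$. Then $\Sigma(t)=t\,s(t)\,\bar C\bar C^\top$ with $s$ analytic and positive. Hence (H2) holds and $\mathcal N=\operatorname{ran}\bar C$. This line contains neither column of $B$, so $\alpha_*=1$ for both firms.

## 7 Conclusion and further work

Under (H1)–(H3), the Hölder exponent that guarantees an implicit feedback law is one of $0$, $1/2$, $3/5$ and $1$, while for explicit laws it is $1$. Three situations remain untreated. Assumption (H2) excludes gains whose singular values vanish to different orders. Assumption (H3) excludes directions reached only through $A$, which leads to the hypoelliptic setting of [7, 8]. Finally, our counterexamples depend on time, and we have not determined the exponents for time-independent maps.

## References

[1] Z. Yu and W. Yue, Linear-quadratic zero-sum stochastic differential game with partial observation, arXiv:2510.24493.

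[2] Z. Yu, An optimal feedback control-strategy pair for zero-sum linear-quadratic stochastic differential game: the Riccati equation approach, *SIAM J. Control Optim.* 53 (2015).

[3] A. K. Zvonkin, A transformation of the phase space of a diffusion process that removes the drift, *Math. USSR Sb.* 22 (1974).

[4] A. Yu. Veretennikov, On strong solutions and explicit formulas for solutions of stochastic integral equations, *Math. USSR Sb.* 39 (1981).

[5] E. Hess-Childs and K. Rowan, Sharp pathwise nonuniqueness for additive SDEs, arXiv:2604.23883.

[6] A. Yu. Veretennikov, On stochastic equations with degenerate diffusion with respect to some of the variables, *Math. USSR Izv.* 22 (1984).

[7] F.-Y. Wang and X. Zhang, Degenerate SDE with Hölder–Dini drift and non-Lipschitz noise coefficient, arXiv:1504.04450.

[8] P.-É. Chaudru de Raynal, I. Honoré and S. Menozzi, Strong regularization by Brownian noise propagating through a weak Hörmander structure, arXiv:1810.12225.

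[9] Strong well-posedness of kinetic SDEs with spatially 1/2-Hölder drifts, arXiv:2612.34720.

[10] R. Duboscq and A. Réveillac, Stochastic regularization effects of semi-martingales on random functions, *J. Math. Pures Appl.* 106 (2016).

[11] G. Zhao, SDEs with random and irregular coefficients, *Rev. Mat. Iberoam.* 38 (2022).

[12] H. Holden, K. H. Karlsen and P. H. C. Pang, Strong solutions of a stochastic differential equation with irregular random drift, arXiv:2106.01790.

[13] N. V. Krylov, *Controlled Diffusion Processes*, Springer, 1980.

[14] N. V. Krylov, Parabolic and elliptic equations with VMO coefficients, *Comm. Partial Differential Equations* 32 (2007).

[15] X. Zhang, Stochastic homeomorphism flows of SDEs with singular drifts and Sobolev diffusion coefficients, *Electron. J. Probab.* 16 (2011).
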